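\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\OPT}{OPT}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon

\title{Exact ratios via divisible clusterings:\\ a short proof for fair $k$-center with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair $k$-center with outliers, the points are colored, every cluster has to contain the colors in a prescribed ratio $t_1:\ldots:t_m$, and the surplus points of the colors $2,\ldots,m$ are discarded. Arutyunova, Fast, Hennes, Krollmann, Schmidt, and Schmidt~\cite{AFHKSS} gave a $14$-approximation for this problem, and a $4$-approximation for $t_1=1$. Their general result is built on fairlet decompositions and on an approximation algorithm for capacitated $k$-center.

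We prove both results by one short argument that needs neither tool. We split the first color into clusters whose sizes are multiples of $t_1$, and observe that every such clustering can be completed by the other colors. The only results used without proof are the integrality and the running time of maximum flows. The factor $14$ drops to $8$, while the running time remains $O(n^{2+o(1)}\log n)$.
\end{abstract}

\section{Introduction}

In the fair clustering model of Chierichetti, Kumar, Lattanzi, and Vassilvitskii~\cite{CKLV}, each point has a color that stands for a demographic group, and the groups are to be represented proportionally in all clusters. Taken literally, this can be too much to ask: if the group sizes are coprime, then no nonempty proper subset of the input has the right proportions. Arutyunova et al.~\cite{AFHKSS} therefore let the user name a target ratio $t_1:\ldots:t_m$. The first color has to be clustered completely, and the algorithm decides which points of the other colors to drop so that each cluster meets the target exactly. Their main result is a constant-factor approximation for the $k$-center objective and every target ratio.

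To see where the difficulty lies, take red and blue points and the target ratio $2:3$. The usual plan is to form \emph{fairlets}, here sets of two red and three blue points, and then to cluster these. For general ratios, \cite{AFHKSS} carries out this plan as follows. The first color is grouped by the capacitated $k$-center algorithm of Khuller and Sussmann~\cite{KS}, and the groups are matched to optimal fairlets by Hall's theorem. Copies of the group centers are then added as an auxiliary color, two-color fairlets are computed and glued together, and a farthest-first traversal picks the final centers.

It is easier to build the final clusters directly. Suppose that we have split the red points into at most $k$ clusters of even size. In an optimal solution, let the red points of each cluster share its blue points equally, so that each red point owns $3/2$ units of nearby blue points. One of our clusters with $2s$ red points then owns exactly $3s$ units. This is an integer, so a maximum flow turns the shares into whole points. What remains is a problem about a single color: make all cluster sizes even or, in general, divisible by $t_1$. We solve it by choosing centers greedily and letting each of them hand its remainder to an earlier center.

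Table~\ref{tab:results} lists the guarantees. As in~\cite{AFHKSS}, the algorithm is deterministic, runs in time $O(n^{2+o(1)}\log n)$, and places each center in its own cluster.

\begin{table}[htbp]
\centering
\caption{Approximation factors for fair $k$-center with outliers. Theorem numbers for~\cite{AFHKSS} refer to the arXiv version.}
\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
target ratio & Arutyunova et al.~\cite{AFHKSS} & Theorem~\ref{thm:main}\\
\midrule
$1:t_2:\ldots:t_m$ & $4$ (Theorems 2.2 and 2.3) & $4$\\
$t_1:t_2:\ldots:t_m$ & $14$ (Theorem 3.1) & $8$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

We limit the discussion to the papers whose results or ideas enter the proof.

\paragraph{Exact ratios.}
Fairlets are due to~\cite{CKLV}. R\"osner and Schmidt~\cite{RS} computed them for arbitrary ratios through capacitated clustering and obtained a $14$-approximation without outliers. This is the approach that~\cite{AFHKSS} extends. From~\cite{AFHKSS} we keep the rule that centers are taken from the first color, which has no outliers. Clustering one color and attaching the others to it appears in the work of B\"ohm, Fazzone, Leonardi, and Schwiegelshohn~\cite{BFLS} on color classes of equal size.

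\paragraph{Passing remainders along a tree.}
Choosing an independent set of a threshold graph as centers is the method of Hochbaum and Shmoys~\cite{HS}. Khuller and Sussmann~\cite{KS} arrange such centers in a tree, give them points by a flow computation, and pass leftover points towards the root. Our Algorithm~\ref{alg:divisible} is a pared-down version of their scheme. As our clusters may be arbitrarily large, we never open further centers, and we do not need their argument that bounds the number of centers by a capacitated optimum. Similar schemes control cluster sizes modulo~$2$ in parity-constrained $k$-center~\cite{KSA,Met}.

Within fair clustering, the closest argument is that of Bercea et al.~\cite{BGKKRSS}, who reach the better factor $5$ for the problem without outliers. They solve a linear program for all colors, round its solution along a tree of centers, and apply flow integrality to each color. We end with the same step. In our proof, however, the tree only carries whole points of one color, and the fractional solution is an explicit formula that is needed only in the analysis.

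\subsection{Definitions}\label{sec:def}

An instance consists of a set $P$ of $n$ points, a metric $d$ on $P$, an upper bound $k\ge1$ on the number of clusters, a partition of $P$ into nonempty color classes $H_1,\ldots,H_m$, and positive integers $t_1,\ldots,t_m$. As in~\cite{AFHKSS}, we require that
\begin{equation}\label{eq:assumption}
t_1 \text{ divides } |H_1| \qquad\text{and}\qquad t_i|H_1|\le t_1|H_i| \text{ for all } i.
\end{equation}
Cancelling a common factor of the $t_i$ preserves the ratio and~\eqref{eq:assumption}, so we let $\gcd(t_1,\ldots,t_m)=1$.

\begin{definition}
A set $X\subseteq P$ is \emph{fair} if $|X\cap H_i|=\frac{t_i}{t_1}|X\cap H_1|$ for all $i$. A \emph{solution} consists of at most $k$ pairwise disjoint fair clusters that together cover $H_1$, each with a center in $P$. Its \emph{cost} is the largest distance from a clustered point to the center of its cluster. It is \emph{center-aware} if every cluster contains its center.
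\end{definition}

The points in no cluster are the \emph{outliers}. A solution has exactly $z_i=|H_i|-\frac{t_i}{t_1}|H_1|$ outliers in $H_i$. Conversely, disjoint fair clusters that miss a point of $H_1$ leave more than $\sum_i z_i$ outliers, so covering $H_1$ is equivalent to respecting the outlier budget of~\cite{AFHKSS}. By~\eqref{eq:assumption}, there is a solution with a single cluster.

Throughout, we fix a solution of minimum cost $\OPT$. Let $O_1,\ldots,O_\ell$, where $\ell\le k$, be its nonempty clusters, and let $\Delta$ be the largest of their diameters. The triangle inequality gives $\Delta\le2\OPT$. Writing $Q_j=O_j\cap H_1$, we have:
\begin{equation}\label{eq:parts}
Q_1,\ldots,Q_\ell \text{ partition } H_1, \text{ and each } |Q_j| \text{ is a positive multiple of } t_1.
\end{equation}
Indeed, by fairness $t_1$ divides all the numbers $t_i|Q_j|$, and hence their greatest common divisor $|Q_j|$. Also by fairness, $Q_j=\emptyset$ would imply $O_j=\emptyset$.

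\subsubsection{Divisible clusterings}

The following notion takes the place of a fairlet decomposition. It involves only the first color.

\begin{definition}
A \emph{divisible clustering of radius $\rho$} is a set $C\subseteq H_1$ of at most $k$ centers together with a partition $(A_c)_{c\in C}$ of $H_1$ such that, for every $c\in C$, we have $c\in A_c$, the size $|A_c|$ is a multiple of $t_1$, and $d(a,c)\le\rho$ for all $a\in A_c$.
\end{definition}

\section{The algorithms}

The framework is given in Algorithm~\ref{alg:framework}. It receives a guess $\delta$ for $\Delta$, computes a divisible clustering, and fills up the clusters one color at a time. Points that are not selected become outliers. An algorithm fails as soon as one of its subroutines fails.

\begin{algorithm}[htbp]
\caption{\textsc{fair-clusters}}\label{alg:framework}
\Input{An instance and a guess $\delta\ge0$}
\Output{A center-aware solution, or failure}
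$\rho\gets\delta$ if $t_1=1$, and $\rho\gets3\delta$ otherwise\;
$C,(A_c)_{c\in C}\gets\textsc{divisible-clusters}(\delta)$\;
\For{$i=2,\ldots,m$}{
  $(B_{c,i})_{c\in C}\gets\textsc{select}\bigl(C,\ H_i,\ (\tfrac{t_i}{t_1}|A_c|)_{c\in C},\ \rho+\delta\bigr)$\;
}
\Return the clusters $A_c\cup B_{c,2}\cup\ldots\cup B_{c,m}$ with centers $c\in C$\;
\end{algorithm}

The subroutine $\textsc{select}(C,Y,(b_c)_{c\in C},R)$ receives disjoint sets $C,Y\subseteq P$, integer demands $b_c\ge0$, and a distance $R$. It returns pairwise disjoint subsets of $Y$, one for each $c\in C$, such that the subset for $c$ consists of $b_c$ points within distance $R$ of $c$. It fails if there are no such subsets.

This is a single maximum flow computation. The network has an arc of capacity $b_c$ from the source to each $c\in C$, an arc of capacity $1$ from $c$ to each $p\in Y$ with $d(c,p)\le R$, and an arc of capacity $1$ from each $p\in Y$ to the sink. The desired subsets correspond to the integral flows of value $\sum_c b_c$. A network with integer capacities has an integral maximum flow~\cite{FF}, so \textsc{select} succeeds whenever there is a \emph{fractional} flow of this value. For the running time, we use that an integral maximum flow in a network with $E$ arcs and integer capacities polynomial in $E$ can be found deterministically in time $E^{1+o(1)}$~\cite{vdB}.

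Our first lemma says that any divisible clustering can be filled up, no matter how it cuts through the optimal clusters. It is proved in Appendix~\ref{app:framework}.

\begin{lemma}\label{lem:fill}
Let $C,(A_c)_{c\in C}$ be a divisible clustering of radius $\rho$, and let $\delta\ge\Delta$. Then $\textsc{select}\bigl(C,H_i,(\frac{t_i}{t_1}|A_c|)_{c\in C},\rho+\delta\bigr)$ succeeds for every $i\ge2$.
\end{lemma}

It remains to describe \textsc{divisible-clusters}. It works on the graph $G_\delta$ with vertex set $H_1$ in which two distinct points are adjacent if their distance is at most $\delta$.

\subsection{\texorpdfstring{$1:t_2:\ldots:t_m$}{1:t2:...:tm}-fairness}

For $t_1=1$, every cluster size is admissible. We take a maximal independent set of $G_\delta$ as centers and assign every other point of $H_1$ to an adjacent center, which gives radius $\delta$. The general procedure below does exactly this when $t_1=1$, so no separate analysis is needed.

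\subsection{\texorpdfstring{$t_1:t_2:\ldots:t_m$}{t1:t2:...:tm}-fairness}

For arbitrary $t_1$, Algorithm~\ref{alg:divisible} picks the independent set in breadth-first order. This ensures that every center, except for the first one in its component, has an earlier center two edges away to which it can pass its remainder. A point that was passed on repeatedly could end up far from its center. To prevent this, each center $c$ first reserves a set $S_c$ of $t_1-1$ neighbors, and it only ever gives away these.

\begin{algorithm}[htbp]
\caption{\textsc{divisible-clusters}}\label{alg:divisible}
\Input{An instance and a guess $\delta\ge0$}
\Output{A divisible clustering, or failure}
list the vertices of $G_\delta$ component by component in breadth-first order, and call the first vertex of each component its \emph{root}\;
starting with $C=\emptyset$, scan the list and add to $C$ each vertex that has no neighbor in $C$\label{line:greedy}\;
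fail if $|C|>k$ or if the size of some component is not a multiple of $t_1$\label{line:test}\;
$(S_c)_{c\in C}\gets\textsc{select}\bigl(C,\ H_1\setminus C,\ (t_1-1)_{c\in C},\ \delta\bigr)$\label{line:reserve}\;
set $A_c\gets\{c\}\cup S_c$ for all $c\in C$, and add each remaining point of $H_1$ to $A_c$ for one of its neighbors $c\in C$\label{line:assign}\;
\For{\textup{each $c\in C$ that is not a root, from last to first}}{
  let $c'\in C$ be an earlier center that has a common neighbor with $c$\label{line:parent}\;
  move $(|A_c|\bmod t_1)$ points of $S_c$ from $A_c$ to $A_{c'}$\label{line:move}\;
}
\Return $C,(A_c)_{c\in C}$\;
\end{algorithm}

\begin{lemma}\label{lem:divisible}
If $\delta\ge\Delta$, then Algorithm~\ref{alg:divisible} does not fail. Whenever it does not fail, it returns a divisible clustering of radius $3\delta$, and of radius $\delta$ if $t_1=1$.
\end{lemma}

The proof is in Appendix~\ref{app:divisible}. For $\delta=\Delta$, the two lemmas give a solution of cost at most $4\Delta\le8\OPT$, and at most $2\Delta\le4\OPT$ if $t_1=1$. A binary search over $\delta$, described in Appendix~\ref{app:framework}, yields the main result.

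\begin{theorem}\label{thm:main}
On instances that satisfy~\eqref{eq:assumption}, the $t_1:\ldots:t_m$-fair $k$-center problem with $|H_i|-\frac{t_i}{t_1}|H_1|$ outliers from each $H_i$ has a deterministic center-aware $8$-approximation with running time $O(n^{2+o(1)}\log n)$. If $t_1=1$, the same algorithm is a $4$-approximation.
\end{theorem}

\section{Further considerations}

Following Definition~1.1 of~\cite{AFHKSS}, we treat $k$ as an upper bound. The factors $14$ and $4$ also follow from our argument if one asks for exactly $k$ nonempty clusters, which requires $k\le|H_1|/t_1$. After Algorithm~\ref{alg:divisible}, as long as $|C|<k$, some $A_c$ has at least $2t_1$ points. Split off $t_1$ of them, not including $c$, and make one of these a center. Each new cluster lies inside an original one, so we obtain a divisible clustering of radius $6\delta$. For $t_1=1$, the new clusters are singletons and the radius remains $\delta$. With these values of $\rho$, the framework gives cost at most $7\Delta\le14\OPT$ and $2\Delta\le4\OPT$, respectively.

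Both lemmas use that the optimal solution covers $H_1$. They do not address the separate $1:1$ variant in Theorem~3.2 of~\cite{AFHKSS}, where points of both colors may be discarded.

\appendix

\section{Analysis of the framework}\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
The demands $\frac{t_i}{t_1}|A_c|$ are integers, so it suffices to give a fractional flow that meets them. For each $c\in C$, each $j\le\ell$ and each $p\in O_j\cap H_i$, send
\[
x_{cp}=\frac{|A_c\cap Q_j|}{|Q_j|}
\]
units from the source through $c$ and $p$ to the sink. If $x_{cp}>0$, then there is a point $a\in A_c\cap Q_j$, and $d(c,p)\le d(c,a)+d(a,p)\le\rho+\Delta\le\rho+\delta$. Thus the arc $(c,p)$ exists. Since the sets $A_c$ partition $H_1$, each such point $p$ receives $\sum_c x_{cp}=1$ unit, which respects the unit capacities. Since each $O_j$ is fair and the sets $Q_j$ partition $H_1$, the flow through $c$ is
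\[
\sum_{j=1}^{\ell}|O_j\cap H_i|\,\frac{|A_c\cap Q_j|}{|Q_j|}
=\frac{t_i}{t_1}\sum_{j=1}^{\ell}|A_c\cap Q_j|
=\frac{t_i}{t_1}|A_c|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:fill} and~\ref{lem:divisible}, Algorithm~\ref{alg:framework} succeeds for every $\delta\ge\Delta$. Whenever it succeeds, it adds $\frac{t_i}{t_1}|A_c|$ points of each color $i\ge2$ to each set $A_c$ of a divisible clustering of radius $\rho$. Its output is then a center-aware solution of cost at most $\rho+\delta$.

Let $\delta_1<\ldots<\delta_N$ be the values $d(p,q)$ for $p,q\in P$, including $0$. One of them is $\Delta$, so $\delta_N$ succeeds. Starting with $u=0$ and $v=N$, we bisect the index range while maintaining that $\delta_v$ succeeds and that $u=0$ or $\delta_u$ fails. After $O(\log n)$ runs, we have $v=u+1$. Then $\delta_v\le\Delta$, since otherwise $u\ge1$ and $\delta_u\ge\Delta$, and $\delta_u$ would have succeeded. The output for $\delta_v$ costs at most $4\Delta\le8\OPT$, and at most $2\Delta\le4\OPT$ if $t_1=1$.

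Sorting the distances takes time $O(n^2\log n)$. A run computes at most one flow for each color $i$, in a network with between $|H_i|$ and $O(n|H_i|)$ arcs and, by~\eqref{eq:assumption}, with capacities at most $|H_i|$. These networks have $O(n^2)$ arcs in total, so the flows take time $n^{2+o(1)}$. The other steps of a run take time $O(n^2)$; in particular, the center $c'$ is found by two scans of the list, as in the proof below.
\end{proof}

\section{Analysis of the divisible clustering}\label{app:divisible}

\begin{proof}[Proof of Lemma~\ref{lem:divisible}]
Let $\delta\ge\Delta$. Then every $Q_j$ is a clique of $G_\delta$. Each component is therefore a union of sets $Q_j$, and its size is a multiple of $t_1$ by~\eqref{eq:parts}. The independent set $C$ has at most one point in each $Q_j$, so $|C|\le k$. Moreover, each center can take $t_1-1$ other points of its own $Q_j$ as $S_c$. Hence neither Line~\ref{line:test} nor Line~\ref{line:reserve} fails.

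Now let $\delta$ be any guess for which these two lines do not fail. By Line~\ref{line:greedy}, every root is a center, and every vertex outside $C$ has an earlier neighbor in $C$. In particular, Line~\ref{line:assign} produces a partition of $H_1$. A center $c$ that is not a root has an earlier neighbor by the breadth-first order. This neighbor is not in $C$, so it has an earlier neighbor $c'\in C$, as required in Line~\ref{line:parent}.

Points leave $A_c$ only in the iteration for $c$. When this iteration begins, all $t_1-1$ points of $S_c$ are therefore still in $A_c$. So the move in Line~\ref{line:move} is possible, and it makes $|A_c|$ a multiple of $t_1$. The subsequent iterations involve only centers that precede $c$ in the list, and leave $A_c$ unchanged. In the end, $t_1$ divides $|A_c|$ for every center $c$ that is not a root. The same then holds for the roots, because each point is assigned within its component and $t_1$ divides the size of the component.

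Finally, no center is moved, so $c\in A_c$. A point that is never moved is within distance $\delta$ of its center. Any other point lies in exactly one set $S_c$ and is moved exactly once, to a center $c'$ with $d(c,c')\le2\delta$. It thus ends within distance $3\delta$ of its center. If $t_1=1$, no point is moved.
\end{proof}

\end{document}
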